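# Continuity of the Optimal Value Function Without a Topological Constraint Qualification: Zeros of Degree Zero That Survive Every Small $C^2$ Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a program with $n$ equality constraints in $n$ variables and a single feasible point. Its optimal value is continuous under all uniformly small perturbations exactly when the constraint map has nonzero local degree. We show that this condition is not necessary when the perturbations are smooth.

For every sufficiently large even $n$, there is a system of $n-1$ quadratic forms and one form of degree $n-1$ whose only zero is the origin and whose local degree is zero, although every sufficiently $C^2$-close system has a real zero near the origin. If the perturbed zeros are nondegenerate, there are at least $2^n/n^{11}$ of them. The zero can be removed by perturbations that are small in $C^{1,\alpha}$ for every $\alpha<1$.

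Thus an isolated zero of index zero of a polynomial vector field need not be removable by a smooth deformation. The construction is not explicit. An explicit example of the analogous phenomenon, with four equations in five variables, is also given.

## 1. Introduction

Conditions for the continuity of the optimal value of a parametric program have a long history. Gauvin and Tolle [6] obtained continuity for right-hand side perturbations under the Mangasarian-Fromovitz Constraint Qualification (MFCQ). Fiacco [4] treated general perturbations and an abstract constraint set, assumed MFCQ at just one solution, and closed by asking what other qualifications might serve. The role of MFCQ in these results is to keep a feasible point near a given solution. A weakest qualification must therefore say when a solution of a system of equations survives perturbation.

The basic case is

$$\min_x\ f(x,\varepsilon)\quad\text{s.t.}\quad h(x,\varepsilon)=0,\quad x\in C\subset E^n, \qquad P(\varepsilon)$$

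where $C$ is the closed unit ball, $h$ has $n$ components, and the origin is the only feasible point of $P(0)$. Here MFCQ says that the Jacobian is nonsingular. For perturbations that are merely uniformly small, the weakest qualification is classical: by the theorems of Brouwer and Hopf [8], feasibility persists exactly when the local degree is nonzero. Eisenbud and Levine [3] gave an algebraic formula for this degree, and Franek and Krčál [5] developed the corresponding theory for general systems.

In parametric programming the data usually depend smoothly on $\varepsilon$, and it is then much less clear that the topological condition is necessary. Simon and Titus [9] studied the removal of zeros of index zero by $C^1$-small perturbations. Gusein-Zade [7] treated a problem of Teissier on removal by analytic deformations, for gradients of functions of two variables. Coffman and Lebl [2] showed that a topologically inessential isolated zero can be removed by a continuous homotopy, and by a semialgebraic one if the map is semialgebraic. They left open whether a smooth map always admits a smooth such homotopy.

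We show that it does not, even for a square system of homogeneous polynomials. For all large even $n$, Theorem 4.1 gives a system of degree zero whose zero survives every $C^2$-small perturbation. When the perturbed zeros are nondegenerate, exponentially many of them are real, although topology forces none. Theorem 4.2 draws the consequence for $P(\varepsilon)$. We know of no earlier square system of degree zero with an isolated zero that cannot be smoothly removed.

We first study the curve defined by the $n-1$ quadratic constraints. It consists of $2^{n-1}$ lines, and a perturbation reconnects their ends. We prove that, unless the curve keeps its vertex, exponentially many of the new connections are governed by only polynomially many parameters. The last constraint is then chosen with random signs on the lines, so that it must change sign along many connections. Comparing the number of sign choices with the number of cells in a parameter space is an idea of Warren [10]. The use of an auxiliary polynomial with high-order zeros in Lemma 3.1 is the usual polynomial method.

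## 2. Motivation and Preliminaries

We write $R(\varepsilon)$, $S(\varepsilon)$ and $f^*(\varepsilon)$ for the feasible region, solution set and optimal value of $P(\varepsilon)$, with $f^*(\varepsilon)=+\infty$ if $R(\varepsilon)$ is empty. The closed ball of radius $r$ about the origin is $B_r$, and $DG$ is the Jacobian of a map $G$. A *form* is a real homogeneous polynomial. A zero of a map $G$ is *singular* if $DG$ is not surjective there.

*Definition 2.1:* An isolated zero of $h$ at the origin is *$C^r$-stable* if, for every sufficiently small ball $B$ about the origin, all maps sufficiently close to $h$ in $C^r(B)$ have a zero in $B$.

Until Section 5, $n$ is even and sufficiently large, and

$$k=2^{n-1},\qquad \nu=n^2-1,\qquad e=\lceil 9\log_2 n\rceil,\qquad K=2^n/n^{11}.$$

Let $\mathcal Q$ be the space of maps $E^n\to E^{n-1}$ whose components are quadratic forms. Let $\mathcal A$ be the space of affine maps $E^n\to E^{n-1}$, so that $\dim\mathcal A=\nu$. We shall choose $q\in\mathcal Q$ close to

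$$q^0(x)=(x_1^2-x_n^2,\ \dots,\ x_{n-1}^2-x_n^2).$$

*Lemma 2.2:* Every $q\in\mathcal Q$ sufficiently close to $q^0$ has the following properties.

(i) The complex zeros of $q$ form $k$ lines. These are spanned by real vectors $v_1,\dots,v_k$ with last coordinate $1$, and each $Dq(v_j)$ has rank $n-1$.

(ii) Forms of degree $n-1$ take arbitrary prescribed values at $v_1,\dots,v_k$.

(iii) A form of degree $e$ that is nonzero at some $v_j$ is nonzero at no fewer than $k2^{-e}$ of the $v_j$.

(iv) For each linear form $\ell\ne0$, the map $P\mapsto(\ell(v_j)P(v_j))_{j\le k}$, defined on forms of degree $e-1$, has rank at least $\binom{n-2}{e-1}$.

*Proof:* In complex projective space, $q^0$ has the $k$ simple zeros $(\pm1,\dots,\pm1,1)$. The implicit function theorem and compactness give (i), with $v_j$ depending continuously on $q$.

Call a form *reduced* if it has degree at most one in each of $x_1,\dots,x_{n-1}$. On setting $x_n=1$, the reduced forms of degree $d$ become the multilinear polynomials of degree at most $d$. The multilinear monomials are a basis for the functions on the cube $\{\pm1\}^{n-1}$. Hence (ii) holds at $q^0$, and it is an open condition.

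For (iii), take a nonzero multilinear polynomial of degree at most $e$, and a monomial of largest degree in it. However the variables outside this monomial are fixed at $\pm1$, the restricted polynomial is nonzero. The polynomial is therefore nonzero at no fewer than $k2^{-e}$ points of the cube. By compactness of the unit sphere of reduced forms, the same bound holds at the points $v_j$ for $q$ near $q^0$. Finally, every form of degree $e$ is a reduced form plus an element of the ideal generated by $q^0$. This says that a certain linear map is surjective, so it remains true for $q$ near $q^0$. This proves (iii).

For (iv), first let $q=q^0$. If $\ell$ is a multiple of $x_n$, the claim is immediate. Otherwise $\ell$ has a coefficient $a_i\neq0$ with $i<n$. Let $P$ be a reduced form not involving $x_i$. The values of $\ell P$ at $x_i=1$ and $x_i=-1$ differ by $2a_iP$. The map is thus injective on such forms, and they span a space of dimension at least $\binom{n-2}{e-1}$. Rank is lower semicontinuous and $\ell$ may be normalized, so (iv) holds near $q^0$. ∎

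The next lemma is the key to the construction. A curve defined by $n-1$ quadratic equations can have exponentially many singular points. If the quadratic part is generic, no choice of the lower-order terms produces more than $\nu$ real ones.

*Lemma 2.3:* Almost every $q\in\mathcal Q$ has the following properties.

(i) $\operatorname{rank}Dq(\xi)>n/2$ for every nonzero $\xi\in E^n$.

(ii) For **every** $A\in\mathcal A$, the map $q+A$ has at most $\nu$ real singular zeros.

*Proof:* For a fixed unit vector $\xi$, the linear map $q\mapsto Dq(\xi)$ is onto the $(n-1)\times n$ matrices. The matrices of rank at most $n/2$ have codimension $(n/2-1)(n/2)>n-1$. The pairs $(q,\xi)$ violating (i) therefore form a semialgebraic set of dimension less than $\dim\mathcal Q$, and (i) follows.

For (ii), let $W$ be the semialgebraic set of tuples $(q,A,z_0,\dots,z_\nu,\lambda_0,\dots,\lambda_\nu)$ in which the points $z_j\in E^n$ are distinct, the $\lambda_j$ are unit row vectors, and $Q=q+A$ satisfies

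$$Q(z_j)=0,\qquad \lambda_jDQ(z_j)=0\qquad(j=0,\dots,\nu).$$

Partition $W$ into finitely many smooth manifolds. By Sard's theorem, it suffices to show that the projection of each manifold to $\mathcal Q$ is nowhere a submersion.

Suppose it is a submersion at some tuple. For polynomial maps $G:E^n\to E^{n-1}$, put

$$T(G)=(\lambda_jG(z_j))_{j=0}^{\nu}\in E^{\nu+1}.$$

Differentiate $Q(z_j)=0$ along a tangent vector and multiply by $\lambda_j$. The term containing $\dot z_j$ vanishes, which leaves $T(\dot q+\dot A)=0$. Since $\dot q$ can be any element of $\mathcal Q$, we obtain $T(\mathcal Q)\subset T(\mathcal A)$.

Now $x_i\mathcal A\subset\mathcal Q+\mathcal A$, and $T(x_iG)$ is obtained from $T(G)$ by a diagonal matrix independent of $G$. The subspace $T(\mathcal A)$ is thus invariant under these diagonal matrices. By induction on degree, it contains $T(G)$ for every polynomial map $G$. The $z_j$ are distinct and the $\lambda_j$ are nonzero, so interpolation gives $T(\mathcal A)=E^{\nu+1}$. This contradicts $\dim\mathcal A=\nu$. ∎

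From now on, **fix a $q$ satisfying Lemmas 2.2 and 2.3.** Let $V$ be the set of the $2k$ unit vectors $\pm v_j/|v_j|$.

*Lemma 2.4:* Let $U_v$ $(v\in V)$ be sufficiently small disjoint closed spherical caps centered at the points of $V$. There is $\gamma>0$ with the following property. Suppose $G$ is $C^1$ on a shell $r_1\le|y|\le r_2$, where $0<r_1<r_2\le\infty$, and satisfies there

$$|G(y)-q(y)|\le\gamma|y|^2,\qquad \|DG(y)-Dq(y)\|\le\gamma|y|.$$

Then the zeros of $G$ in the shell are nonsingular and form $2k$ arcs, labeled by $V$. On the arc labeled $v$ we have $y/|y|\in U_v$, and this arc crosses each sphere $|y|=r$ of the shell once, transversally.

*Proof:* The zeros of $q$ on the unit sphere are the points of $V$. They are nondegenerate, because $Dq(v)$ has rank $n-1$ and $Dq(v)v=0$. For each $r$, the map $u\mapsto r^{-2}G(ru)$ on the unit sphere is within a constant multiple of $\gamma$ of $q$ in the $C^1$ norm. For small $\gamma$ it therefore has exactly one zero in each cap, which is nondegenerate, and no others. The implicit function theorem in $r$ completes the proof. ∎

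## 3. Connectivity Properties of the Quadratic Constraints

For $Q\in q+\mathcal A$, let $X(Q)$ be the real zero set of $Q$ and let $\Sigma(Q)$ be its set of real singular zeros. Lemma 2.4 applies to $Q$ outside a large ball, whose radius can be chosen uniformly for $Q$ in a bounded set. Hence $X(Q)$ has $2k$ ends, labeled by $V$.

An unbounded connected component of $X(Q)$ that misses $\Sigma(Q)$ will be called a *free arc*. It is a properly embedded line, and it joins two distinct ends. Let $M(Q)$ be the set of pairs $\{v,w\}\subset V$ joined by free arcs. Distinct pairs in $M(Q)$ are disjoint.

Call $Q$ *conical* if $Q$ and $DQ$ vanish at a common real point, that is, if $Q$ is a translate of $q$.

*Lemma 3.1:* If $Q\in q+\mathcal A$ is not conical, then $|M(Q)|\ge k/n^{10}$.

*Proof:* Write $X=X(Q)$ and $\Sigma=\Sigma(Q)$. If $\Sigma$ is empty, there are $k$ free arcs. Otherwise choose a point of $\Sigma$ at which $DQ$ has the smallest rank, and translate it to the origin. For $z\ne0$, the matrix $DQ(z)-DQ(0)=Dq(z)$ has rank greater than $n/2$. Consequently

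$$\operatorname{rank}DQ(z)>n/4\qquad(z\in\Sigma\setminus\{0\}).\tag{3.1}$$

Let $X_{\mathbb C}$ be the complex zero set of $Q$. By Lemma 2.2(i), the homogenized equations have exactly $k$ solutions on the hyperplane at infinity, and they meet that hyperplane transversally. Thus $X_{\mathbb C}$ is a curve with $k$ smooth points at infinity. All these points are real, and each carries two ends of $X$.

*An auxiliary form.* We construct a form $P$ of degree $e$ that is nonzero at some $v_j$ and satisfies

$$P(x)=O(|x-z|^{e+1})\quad\text{as }x\to z\text{ in }X_{\mathbb C},\qquad\text{for every }z\in\Sigma.\tag{3.2}$$

Since $Q$ is not conical, one of its components is $q_i+\ell$ with $\ell$ a nonzero linear form. Let $P=\ell P'$, where $P'$ is a form of degree $e-1$. On $X_{\mathbb C}$ we have $P=-q_iP'$, so (3.2) holds at the origin for every choice of $P'$.

Let $z\in\Sigma\setminus\{0\}$. By (3.1), near $z$ the set $X_{\mathbb C}$ lies in the complexification of a real analytic manifold of dimension less than $3n/4$. Require the Taylor expansion of $P$ on this manifold to vanish at $z$ through order $e$. This ensures (3.2) at $z$, and imposes at most $(3n/4+e)^e/e!$ real linear conditions on $P'$. By Lemma 2.3(ii), there are fewer than $n^2$ such points $z$. For large $n$,

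$$\binom{n-2}{e-1}\cdot\frac{e!}{(3n/4+e)^e}\ \ge\ \frac1n\left(\frac{n-e}{3n/4+e}\right)^{e}\ \ge\ \frac{2^{e/3}}{n}\ \ge\ n^2 .$$

The total number of conditions is therefore smaller than the rank in Lemma 2.2(iv). Some $P'$ satisfies all of them and makes $P$ nonzero at some $v_j$, as required.

*Counting branches.* Let $Y$ be the union of the irreducible components of $X_{\mathbb C}$ on which $P$ does not vanish identically. Let $d$ be the number of its points at infinity. If $P(v_j)\neq0$, then $P$ has a pole at the corresponding point at infinity, so that point belongs to $Y$. Lemma 2.2(iii) gives $d\ge k2^{-e}$.

On the normalization of the projective closure of $Y$, the function $P$ has at most $d$ poles, each of order at most $e$. It therefore has at most $ed$ zeros, counted with multiplicity. By (3.2), each local branch of $Y$ centered at a point of $\Sigma$ accounts for at least $e+1$ of these zeros. There are thus at most $ed/(e+1)$ such branches. Each contains at most two real half-branches.

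Exactly $2d$ ends of $X$ lie in $Y$. Follow one of them inward along the one-dimensional manifold $X\setminus\Sigma$. The path stays in one irreducible component of $X_{\mathbb C}$, because it passes only through nonsingular zeros. It either returns to infinity, forming a free arc, or converges to a point of $\Sigma$ along a real half-branch of $Y$. Different ends use different half-branches. Hence at least

$$2d-\frac{2ed}{e+1}=\frac{2d}{e+1}$$

ends lie on free arcs. Since $2^e\le2n^9$, for large $n$ we obtain

$$|M(Q)|\ge \frac{k}{2^e(e+1)}\ge\frac{k}{n^{10}}.\qquad ∎$$

The next proof uses a standard consequence of effective quantifier elimination and of the bound on the number of connected components of sign conditions [1, Chapters 7 and 14]:

> If a subset of $E^a$ is defined by a formula with one block of $b$ existential quantifiers and $s\ge2$ real polynomials of degree at most $\delta$, then its complement has at most $(s\delta)^{(a+b)^{O(1)}}$ connected components.

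*Lemma 3.2:* There is an absolute constant $c$ such that $M(Q)$ takes at most $2^{n^c}$ different values as $Q$ ranges over $q+\mathcal A$.

*Proof:* To a parameter $\theta=(A,z_1,\dots,z_\nu,\tau)\in\mathcal A\times(E^n)^\nu\times E^1$, associate

$$Q=q+A,\qquad \varphi(x)=\prod_{j=1}^{\nu}|x-z_j|^2-\tau .$$

Call $\theta$ *good* if $DQ$ has rank $n-1$ on $X(Q)\cap\{\varphi\ge0\}$ and $D(Q,\varphi)$ has rank $n$ on $X(Q)\cap\{\varphi=0\}$. A parameter fails to be good exactly when there exist $x\in E^n$, a row vector $\lambda$ and a number $\mu$ such that

$$Q(x)=0,\quad\varphi(x)\ge0,\quad\mu\varphi(x)=0,\quad|\lambda|^2+\mu^2=1,\quad\lambda DQ(x)+\mu D\varphi(x)=0 .$$

This formula has $O(n^3)$ free variables, $2n$ quantified variables, and $O(n)$ polynomials of degree $O(n^2)$. The good parameters therefore form at most $2^{n^c}$ connected components.

For good $\theta$, let $M_\theta$ be the set of pairs of ends joined by a component of $X(Q)$ on which $\varphi>0$. We claim that $M_\theta$ is locally constant. Choose $r$ so large that, for all nearby parameters, $\varphi>0$ and Lemma 2.4 applies on $|x|\ge r/2$. Then

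$$X(Q)\cap\{\varphi\ge0\}\cap B_r$$

is a compact one-dimensional manifold with boundary. Its boundary points lie on $\{\varphi=0\}$ or on the sphere $|x|=r$, and the latter are labeled by $V$. All the defining conditions are transversal. A small change of $\theta$ therefore moves this manifold by an isotopy that preserves the labels, which proves the claim.

It remains to see that each $M(Q)$ equals some $M_\theta$. By Lemma 2.3(ii), we can let $z_1,\dots,z_\nu$ list $\Sigma(Q)$, with repetitions. If $\Sigma(Q)$ is empty, take all the $z_j$ off $X(Q)$. The free arcs are finitely many closed sets that miss the $z_j$. Hence $\varphi>0$ on all of them when $\tau>0$ is small. By Sard's theorem, we may also take $\tau$ to be a regular value of $\prod_j|x-z_j|^2$ on $X(Q)\setminus\Sigma(Q)$. Since $\varphi<0$ on $\Sigma(Q)$, the resulting $\theta$ is good and $M_\theta=M(Q)$. ∎

*Theorem 3.3:* There is a form $H$ of degree $n-1$, nonzero at every $v_j$, with the following property. For every nonconical $Q\in q+\mathcal A$, at least $K$ pairs $\{v,w\}\in M(Q)$ satisfy $H(v)H(w)<0$.

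*Proof:* Choose $\sigma_1,\dots,\sigma_k\in\{\pm1\}$ independently and uniformly. By Lemma 2.2(ii), there is a form $H$ of degree $n-1$ with $H(v_j)=\sigma_j$. It is odd, because $n$ is even.

Fix a set $M=M(Q)$ with $Q$ nonconical. Each of the $k$ lines carries two points of $V$, so a pair in $M$ shares a line with at most two other pairs. By Lemma 3.1, we can select $N\ge k/(3n^{10})$ pairs, no two of which involve a common line.

For the selected pairs, the events $H(v)H(w)<0$ are independent. Each has probability $1/2$, or probability $1$ if $w=-v$. By Hoeffding's inequality, the probability that fewer than $N/4$ of them occur is at most $\exp(-N/8)$. By Lemma 3.2, the probability that this happens for some $M$ is at most

$$2^{n^c}\exp\!\big(-2^{n-1}/(24n^{10})\big),$$

which is less than $1$ for large $n$. Finally, $N/4\ge2^n/(24n^{10})\ge K$. ∎

## 4. Continuity Properties of $f^*(\varepsilon)$, $R(\varepsilon)$, and $S(\varepsilon)$

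We now pass from affine changes of the quadratic constraints to arbitrary small perturbations of the whole system. Let $H$ be given by Theorem 3.3, and put

$$h=(q,H):E^n\to E^n .$$

*Theorem 4.1:* For every sufficiently large even $n$, the map $h$ has the following properties.

(i) The origin is its only zero in $\mathbb C^n$, and its real local degree there is $0$.

(ii) For every ball $B$ about the origin, there is $\eta>0$ such that every map $(\tilde Q,\tilde H)$ with

$$\|\tilde Q-q\|_{C^2(B)}\le\eta,\qquad\|\tilde H-H\|_{C^0(B)}\le\eta$$

has a zero in $B$. It has at least $2^n/n^{11}$ zeros in $B$, unless $D\tilde Q=0$ at one of its zeros. In particular, the zero of $h$ is $C^2$-stable.

(iii) There are $C^\infty$ maps $h_t:E^n\to E^n\setminus\{0\}$, $0<t\le1$, such that $h_t\to h$ in $C^{1,\alpha}(B)$ as $t\to0$, for every ball $B$ and every $\alpha<1$.

*Proof:* (i) The form $H$ is nonzero on each complex line of zeros of $q$, away from the origin. This gives the first assertion. Next, $h(-x)=(q(x),-H(x))$. The map $x\mapsto-x$ preserves orientation because $n$ is even, whereas changing the sign of one component reverses it. The degree thus equals its own negative.

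(ii) By homogeneity we may take $B=B_2$. Choose the caps in Lemma 2.4 so small that $H$ does not vanish on them. Suppose that the assertion fails for maps $(\tilde Q_i,\tilde H_i)$ whose distances from $(q,H)$ are at most $\eta_i\to0$. Thus each of these maps has fewer than $K$ zeros, and $D\tilde Q_i\ne0$ at all of them.

Let $z_i$ minimize the function

$$\omega_i(z)=|\tilde Q_i(z)|^{1/2}+\|D\tilde Q_i(z)\|$$

on $B_2$, and put $t_i=\omega_i(z_i)$. We have $t_i\le\omega_i(0)\to0$. Since $Dq$ vanishes only at the origin, $z_i\to0$. For large $i$ and $|y|\le1$, Taylor's formula gives

$$\begin{aligned}|\tilde Q_i(z_i+y)-q(y)|&\le t_i^2+t_i|y|+\eta_i|y|^2,\\ \|D\tilde Q_i(z_i+y)-Dq(y)\|&\le t_i+\eta_i|y|.\end{aligned}\tag{4.1}$$

Moreover, for large $i$,

$$\tilde H_i(z_i+y)\ \text{ has the sign of }H(v)\ \text{ whenever }y\in U_v.\tag{4.2}$$

Suppose first that $t_i=0$ for infinitely many $i$. Then $\tilde Q_i$ and $D\tilde Q_i$ vanish at $z_i$, so $\tilde H_i(z_i)\ne0$. By (4.1) and Lemma 2.4, for large such $i$ the zero set of $\tilde Q_i$ contains $2k$ arcs from $z_i$ to the sphere $|x-z_i|=1$. These arcs are disjoint except at $z_i$. Since $H$ is odd, (4.2) shows that $\tilde H_i$ changes sign along at least $k$ of them. This gives $k\ge K$ zeros, a contradiction.

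We may therefore assume $t_i>0$. Define

$$Q_i(y)=t_i^{-2}\tilde Q_i(z_i+t_iy),\qquad |y|\le1/t_i .$$

The value and the Jacobian of $Q_i$ at the origin are bounded, and its second derivative is within $\eta_i$ of that of $q$. A subsequence therefore converges, in $C^2$ on compact sets, to some $Q\in q+\mathcal A$. By the choice of $z_i$,

$$|Q_i(y)|^{1/2}+\|DQ_i(y)\|=\omega_i(z_i+t_iy)/t_i\ge1 .$$

The same inequality holds for $Q$ on all of $E^n$, so $Q$ is not conical. By Theorem 3.3, $X(Q)$ has at least $K$ free arcs whose ends $v,w$ satisfy $H(v)H(w)<0$.

By (4.1), we can fix $r$ so large that Lemma 2.4 applies to $Q$ on $|y|\ge r/2$, and to $Q_i$ on $r/2\le|y|\le1/t_i$ for all large $i$. Each of the chosen free arcs meets $B_r$ in a compact arc of nonsingular zeros, transversal to the boundary sphere. By the implicit function theorem, for large $i$ these compact arcs persist as disjoint arcs of zeros of $Q_i$, with the same labels. Lemma 2.4 continues them, still disjointly, to the sphere $|y|=1/t_i$.

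In the original variables, we have obtained at least $K$ disjoint arcs of zeros of $\tilde Q_i$. By (4.2), $\tilde H_i$ has opposite signs at the two endpoints of each arc. Each arc therefore contains a zero of $(\tilde Q_i,\tilde H_i)$, which is again a contradiction.

(iii) By (i) and Hopf's theorem [8], there is a smooth map $G=(G',G_n):E^n\to E^n\setminus\{0\}$ that equals $h$ outside $B_1$. Put

$$h_t(x)=\big(t^2G'(x/t),\ t^{n-1}G_n(x/t)\big).$$

This map has no zeros. The difference $h_t-h$ is supported in $B_t$, and its second derivatives are bounded independently of $t$. Its $C^{1,\alpha}$ norm is therefore $O(t^{1-\alpha})$. ∎

*Theorem 4.2:* Let $n$ and $h$ be as in Theorem 4.1. In Problem $P(\varepsilon)$, let $f$ be continuous and let $h(\cdot,0)=h$, so that the only feasible point of $P(0)$ has degree zero.

(i) If $h(\cdot,\varepsilon)\to h$ in $C^2(C)$ as $\varepsilon\to0$, then $R(\varepsilon)$ and $S(\varepsilon)$ are nonempty for $\varepsilon$ near $0$. Both converge to $\{0\}$ in the Hausdorff metric, and $f^*$ is continuous at $0$.

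(ii) There is a one-parameter family, smooth in $x$, with $h(x,\varepsilon)$ and $D_xh(x,\varepsilon)$ jointly continuous, for which $f^*(\varepsilon)=+\infty$ whenever $0<|\varepsilon|\le1$.

*Proof:* In (i), $R(\varepsilon)$ is compact and is nonempty by Theorem 4.1(ii). Hence $S(\varepsilon)$ is nonempty. As $\varepsilon\to0$, every limit of feasible points is a zero of $h$, and so is the origin. Both sets therefore converge to $\{0\}$, and $f^*(\varepsilon)\to f(0,0)=f^*(0)$. For (ii), take $h(x,\varepsilon)=h_{|\varepsilon|}(x)$ for $\varepsilon\neq0$. ∎

The same example answers the question of [2]. It also shows how far the degree can fall short of the number of real zeros that a deformation must have.

*Corollary 4.3:* Let $n$ and $h$ be as in Theorem 4.1, and let $m=(n-1)2^{n-1}$ be the complex multiplicity of the zero of $h$. Let $F(x,\varepsilon)$ be any $C^2$ map near $(0,0)$ with $F(\cdot,0)=h$, and let $B$ be a sufficiently small ball about the origin. Then $F(\cdot,\varepsilon)$ has a zero in $B$ for all small $\varepsilon$. For each small $\varepsilon$ at which its zeros in $B$ are nondegenerate, their number is at least $m/(\log_2m)^{12}$.

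*Proof:* We have $F(\cdot,\varepsilon)\to h$ in $C^2(B)$, so Theorem 4.1(ii) applies. Also $2^n/n^{11}\ge m/n^{12}$ and $n\le\log_2m$. ∎

## 5. Concluding Remarks, an Example, and Extensions

Evenness of $n$ is not essential to the existence of a $C^2$-stable zero of degree zero. Append to $h$ a new variable and the equation $x_{n+1}=0$. A $C^2$-small perturbation of this equation can be solved for $x_{n+1}$, as in the variable reduction of [4], and what remains is a $C^2$-small perturbation of $h$. Such zeros therefore exist in every sufficiently large dimension. Passing from $h$ to $x\mapsto x+h(x)$ gives a polynomial local diffeomorphism with an isolated fixed point of index zero that no $C^2$-small perturbation removes.

The degree and the low-order derivatives together do not decide stability. For $q$ close enough to $q^0$, the form $\sum_iq_i$ is positive definite on $\{x_n=0\}$. The system $(q,\,x_n^{n-1})$ then loses its zero when a small positive constant is added to each $q_i$. Yet it has degree zero and the same derivatives at the origin as $h$ through order $n-2$. A necessary and sufficient constraint qualification for smooth perturbations must distinguish these two systems.

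When there are more variables than equations, the topological condition is that $h/|h|$ be homotopically nontrivial on small spheres. It then fails to be necessary for a much simpler reason, as the following example shows.

Identify $E^4$ with $\mathbb C^2$, and let $\chi(a,b)=(|a|^2-|b|^2,\,2a\bar b)\in E^3$ be the Hopf map. Define $\hat h:E^4\times E^1\to E^4$ by

$$\hat h(y,t)=\big(|y|^2-t^2,\ \chi(y_1,y_2,y_3,ty_4)\big).$$

Its only real zero is the origin.

On a sphere about the origin, choose a regular value of $\hat h/|\hat h|$ with negative first coordinate. Its preimage misses $\{t=0\}$, so it consists of two framed links lying in opposite open hemispheres. The rotation $(y_4,t)\mapsto(-y_4,-t)$ preserves $\hat h$ and exchanges these links. By the framed cobordism description of homotopy classes [8], the class of $\hat h/|\hat h|$ is twice an element of $\pi_4(S^3)=\mathbb Z/2$, and hence is zero. Uniformly small perturbations can therefore remove the zero.

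The zero is nevertheless $C^2$-stable. Fix $r>0$, and let $(\phi,\psi)$ be sufficiently $C^2$-close to $\hat h$ on $\{|y|\le2r,\ |t|\le r\}$, with $\phi$ scalar. Each $\phi(\cdot,t)$ is strongly convex and is positive on $|y|=2r$. Its minimizer depends continuously on $t$, and its minimum is negative at $t=\pm r$.

While the minimum is negative, the zero set of $\phi(\cdot,t)$ is a three-sphere, parametrized radially from the minimizer. It shrinks to a point if the minimum reaches zero. Suppose $\psi$ has no zero on $\{\phi=0\}$. Its restrictions to the spheres at $t=r$ and $t=-r$ are maps into $E^3\setminus\{0\}$ with opposite Hopf invariants $\pm1$. Letting $t$ decrease from $r$ gives either a homotopy between these two maps or a null-homotopy of the first. Both are impossible.

Two limitations of Theorem 4.1 should be noted. Its proof uses a generic choice and a random choice, and it does not identify the smallest dimension in which a square example exists. Also, the map $h$ is not claimed to be a gradient, so the theorem does not settle Teissier's problem for functions of more than two variables.
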